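# A strongly convergent splitting algorithm for split variational inclusions that adapts to the singular values of the linear operator

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study consistent split variational inclusions in Hilbert spaces whose single-valued operators are monotone and hemicontinuous. We construct a splitting algorithm that converges strongly and needs no prior information on the norm or the spectrum of the linear operator $\Psi$. For $\|\Psi\|\le1$ it reaches residual $\varepsilon$ with $O(\log(R/\varepsilon)+\min_n\{n+s_nR/\varepsilon\})$ applications of $\Psi$ and $\Psi^*$. Here $s_n$ are the approximation numbers of $\Psi$, and $R$ bounds the initial distance to a solution. The logarithm disappears if $\varepsilon$ and a distance bound are given in advance. In that case, for $\alpha$-Lipschitz operators with $\alpha\ge1$, the numbers of linear, resolvent and forward evaluations are simultaneously optimal, up to absolute constants, among deterministic methods in infinite dimension.

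**Key Words and Phrases:** Split variational inclusion, monotone operator, splitting method, strong convergence, approximation numbers, oracle complexity.

**2020 Mathematics Subject Classification:** 47J25, 47H05, 47B06, 65K15, 90C60.

## 1. Introduction

Let $H_1$ be a real Hilbert space, let $\Phi:H_1\rightrightarrows H_1$ be maximal monotone and let $\psi:H_1\to H_1$ be monotone. The variational inclusion
$$0\in(\Phi+\psi)(x) \tag{1.1}$$
covers convex minimization, saddle point problems and monotone variational inequalities. For Lipschitz $\psi$ it can be solved by Tseng's forward-backward-forward method [15].

Suppose that a second pair $\varphi,\phi$ of the same kind acts on a real Hilbert space $H_2$, and that $\Psi:H_1\to H_2$ is bounded and linear. The split variational inclusion asks for a point of
$$\Omega:=\{x\in H_1:\ 0\in(\Phi+\psi)(x),\ \ 0\in(\varphi+\phi)(\Psi x)\}. \tag{1.2}$$
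With $J_1=(I+\Phi+\psi)^{-1}$ and $J_2=(I+\varphi+\phi)^{-1}$, we measure accuracy by the residual
$$r(x):=\big(\|x-J_1x\|^2+\|\Psi x-J_2\Psi x\|^2\big)^{1/2},$$
which vanishes exactly on $\Omega$. The algorithms below do not evaluate $J_1$ or $J_2$.

Moudafi [12] introduced (1.2) as an extension of the split variational inequality of Censor, Gibali and Reich [5], and solved it for inverse strongly monotone $\psi,\phi$. Zhu and Yao [16] considered the iteration
$$\begin{cases}u_k=(1-\eta_k)x_k+\eta_kG_k(x_k),\\ x_{k+1}=u_k+\sigma\theta_k\Psi^*\big(G_k'(\Psi u_k)-\Psi u_k\big),\end{cases} \tag{1.3}$$
where $G_k,G_k'$ are Tseng steps with line search for the two inclusions. Their Theorem 3.1 gives weak convergence when $\Omega\ne\emptyset$, the operators $\psi,\phi$ are monotone and Lipschitz, and $0<\sigma<1/\|\Psi\|^2$. Strongly convergent methods for split problems with monotone Lipschitz operators appear in [6, 7]. For inclusions with continuous operators, see [1], where weak convergence requires step sizes bounded away from zero or uniform continuity on weakly compact sets.

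In inverse problems the expensive operation is often a *product*, that is, an application of $\Psi$ or $\Psi^*$. Method (1.3) can need many products. If $\Phi=\psi=0$, $\phi=0$, $\theta_k=1$ and $\varphi$ is the normal cone of $\{0\}$, it becomes Landweber's iteration. Started at a unit singular vector with singular value $2\varepsilon$, it has $r(x_k)=2\varepsilon(1-4\sigma\varepsilon^2)^k$. It therefore needs on the order of $\varepsilon^{-2}$ products to reach residual $\varepsilon$.

The sliding technique of Lan and Ouyang [10], applied to the penalty $\|\Psi x-y\|^2$, points to a bound of order $\varepsilon^{-1}$. This order is best possible if only $\|\Psi\|$ is taken into account [13]. For *linear equations* with compact $\Psi$, however, conjugate gradients do better. They need only
$$O\Big(\min_{n\ge1}\{n+s_nD/\varepsilon\}\Big) \tag{1.4}$$
products, where $s_n$ are the singular values and $D$ is the initial distance to a solution (cf. [2]).

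The purpose of this paper is to obtain (1.4) for the nonlinear problem (1.2). Assuming $\Omega\neq\emptyset$, we prove the following.

* For monotone hemicontinuous $\psi,\phi$, our algorithm converges strongly, and none of its parameters depends on $\|\Psi\|$.
* With the normalization $\|\Psi\|\le1$, its number of products has the order (1.4), up to an additive logarithm. For example, it is $O(\varepsilon^{-1/(1+a)})$ if $s_n=O(n^{-a})$, and $O(\log(1/\varepsilon))$ if $s_n$ decays geometrically. No error bound or strong monotonicity is assumed.
* For Lipschitz $\psi,\phi$ it uses $O(\varepsilon^{-2})$ resolvent and forward evaluations. When the accuracy and a distance bound are prescribed, all three counts match deterministic lower bounds in $\ell^2$, for every prescribed decay of $s_n$ and every Lipschitz bound $\alpha\ge1$.

To our knowledge, (1.4) has not previously been obtained for (1.2). The closest idea is due to Karmarkar, O'Carroll and Sidford [9]. For matrix games, they remove from the matrix the directions in which a step size test fails, and count the removals by Frobenius or Schatten norms. Jiang and Mokhtari [8] likewise learn a Jacobian from rejected steps. Our removal rule is controlled by each individual $s_n$. We also use sliding [10], the monotone plus skew formulation [4], ergodic estimates in the style of [11], a line search with additive tolerance as in [14], and Tikhonov regularization.

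## 2. Preliminaries

Let $H$ be a real Hilbert space. For all $u,u^+,z\in H$,
$$\|u^+\|^2=\|u\|^2-2\langle u-u^+,z\rangle+\|u^+-z\|^2-\|u-z\|^2. \tag{2.1}$$

**Definition 2.1.** An operator $F:H\to H$ is *hemicontinuous* if $t\mapsto\langle F(x+ty),z\rangle$ is continuous for all $x,y,z\in H$.

For a maximal monotone $A$ and $\gamma>0$, put $\mathrm{Res}^A_\gamma=(I+\gamma A)^{-1}$. We use the following standard facts [3, Chapters 20–25].

* $\mathrm{Res}^A_\gamma$ and $I-\mathrm{Res}^A_\gamma$ are nonexpansive. As $\gamma\downarrow0$, $\mathrm{Res}^A_\gamma x$ converges strongly to the projection of $x$ onto $\overline{\operatorname{dom}}A$.
* $\operatorname{Graph}A$ is sequentially weak-strong closed. The set $A^{-1}(0)$ is closed and convex, and is nonempty if $A$ is strongly monotone.
* If $F:H\to H$ is monotone and hemicontinuous, then $F$ is locally bounded and $A+F$ is maximal monotone.

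**Definition 2.2.** The *approximation numbers* of $\Psi$ are
$$s_n=s_n(\Psi):=\inf\{\|\Psi-L\|:\ \operatorname{rank}L<n\},\qquad n\ge1.$$
Thus $\|\Psi\|=s_1\ge s_2\ge\cdots$. For compact $\Psi$ these are the singular values.

**Lemma 2.1.** *Let $v_1,\dots,v_m$ be orthonormal, with $v_i=\Psi h_i$ and $s_n\|h_i\|\le\frac12$ for every $i$. Then $m\le\frac43(n-1)$.*

*Proof.* Let $\operatorname{rank}L<n$ and let $\Pi$ be the orthogonal projection onto the range of $L$. Then $\|v_i-\Pi v_i\|\le\|\Psi-L\|\|h_i\|$. Bessel's inequality gives
$$n-1\ge\sum_i\|\Pi v_i\|^2\ge\sum_i\big(1-\|\Psi-L\|^2\|h_i\|^2\big).$$
Now let $\|\Psi-L\|$ tend to $s_n$. ∎

Our inner routine runs Tseng's method until its step sizes add up to one.

**Procedure $\mathcal T(A,G,c,\delta)$.** Start with $y_0=c$, $j=0$ and $\gamma=1$. A *pass* computes $z=\mathrm{Res}^A_\gamma(y_j-\gamma Gy_j)$ and tests
$$2\gamma^2\|Gz-Gy_j\|^2\le\|z-y_j\|^2+2\gamma\delta. \tag{2.2}$$
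If (2.2) fails, halve $\gamma$. Otherwise set
$$z_j=z,\qquad\gamma_j=\gamma,\qquad y_{j+1}=z-\gamma(Gz-Gy_j),$$
and increase $j$ by one. Repeat until $\sum\gamma_j=1$. Return $(\bar z,y)$, where $\bar z=\sum\gamma_jz_j$ and $y$ is the last $y_j$.

The partial sums of the $\gamma_j$ are multiples of the current $\gamma$, so they cannot jump over $1$.

**Lemma 2.2.** *Let $A$ be maximal monotone and $\delta>0$. Let $G=F+\ell$, where $F$ is monotone and hemicontinuous, and $\ell$ is continuous, affine and strongly monotone. Then $\mathcal T(A,G,c,\delta)$ terminates, and*
$$\|y-q\|^2+2\langle v+\ell(\bar z),\bar z-q\rangle\le\|c-q\|^2+\delta\qquad\forall(q,v)\in\operatorname{Graph}(A+F). \tag{2.3}$$
*If $G$ is $\Lambda$-Lipschitz with $\Lambda\ge1$, there are at most $5\Lambda$ passes.*

*Proof.* Put $M=A+G$. By construction,
$$v_j:=\frac{y_j-y_{j+1}}{\gamma_j}\in Mz_j,\qquad\|y_{j+1}-z_j\|^2\le\tfrac12\|y_j-z_j\|^2+\gamma_j\delta.$$
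Hence (2.1) yields, for every $q$,
$$\|y_{j+1}-q\|^2+2\gamma_j\langle v_j,z_j-q\rangle+\tfrac12\|y_j-z_j\|^2\le\|y_j-q\|^2+\gamma_j\delta. \tag{2.4}$$

Suppose that the procedure does not terminate. Then (2.2) fails infinitely often and $\gamma\to0$. We claim that the current point $y_j$ converges strongly. This is clear if $j$ is eventually constant.

Otherwise, take $q\in M^{-1}(0)$ in (2.4). Since $\sum\gamma_j\le1$, we get $\sum\|y_j-z_j\|^2<\infty$, and therefore
$$\eta_m^2:=\sum_{j\ge m-1}\|y_{j+1}-z_j\|^2\to0.$$
Fix $m\ge1$ and define $q_m=z_{m-1}$ and $q_{j+1}=\mathrm{Res}^M_{\gamma_j}q_j$ for $j\ge m$. Put $b_{m-1}=v_{m-1}$ and $b_j=(q_j-q_{j+1})/\gamma_j$, so that $b_j\in Mq_{j+1}$ for $j\ge m-1$. Monotonicity gives $\langle b_{j-1}-b_j,b_j\rangle\ge0$. Thus $\|b_j\|$ is nonincreasing, and $\{q_j\}$ has finite length.

Apply (2.1) with $u=y_j-q_j$, $u^+=y_{j+1}-q_{j+1}$ and $z=z_j-q_{j+1}$. Since $\langle v_j-b_j,z_j-q_{j+1}\rangle\ge0$,
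$$\|y_{j+1}-q_{j+1}\|^2\le\|y_j-q_j\|^2+\|y_{j+1}-z_j\|^2.$$
So $\|y_j-q_j\|\le\eta_m$ for $j\ge m$, and $\limsup_{i,j\to\infty}\|y_i-y_j\|\le2\eta_m$. Letting $m\to\infty$ proves the claim.

By local boundedness, $Gy_j$ stays bounded along the passes. Since $\gamma\to0$, the points $z$ converge strongly, so $Gz$ stays bounded too. Then (2.2) holds at every sufficiently late pass, a contradiction.

For $(q,v)\in\operatorname{Graph}(A+F)$ we have $\langle v_j,z_j-q\rangle\ge\langle v+\ell(z_j),z_j-q\rangle$. The right-hand side is convex in $z_j$. Summing (2.4) and using Jensen's inequality gives (2.3).

Finally, if $G$ is $\Lambda$-Lipschitz, (2.2) holds whenever $\gamma\le1/(\sqrt2\Lambda)$. Hence $\gamma\ge1/(3\Lambda)$ throughout. At most $3\Lambda$ passes succeed, and at most $\log_2(3\Lambda)\le2\Lambda$ fail. ∎

## 3. Main results

Throughout this section, $\Phi$ and $\varphi$ are maximal monotone, $\psi:H_1\to H_1$ and $\phi:H_2\to H_2$ are monotone and hemicontinuous, $\Psi\ne0$ is bounded and linear, and $\Omega\ne\emptyset$. Given $x_0\in H_1$, let $x^*$ be the point of the closed convex set $\Omega$ nearest to $x_0$ in the graph norm of $\Psi$. That is, $x^*$ attains
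$$D^2:=\min_{x\in\Omega}\big(\|x-x_0\|^2+\|\Psi(x-x_0)\|^2\big).$$

On $\mathcal H=H_1\times H_2\times H_2$ define
$$\mathbf A(x,y,p)=\Phi x\times\varphi y\times\{0\},\qquad\mathbf F(x,y,p)=(\psi x,\phi y,0),\qquad\mathbf M=\mathbf A+\mathbf F.$$
For a bounded linear $L:H_1\to H_2$, define the skew-adjoint operator
$$S_L(x,y,p)=(L^*p,\,-p,\,y-Lx),$$
and write $S=S_\Psi$.

The algorithm keeps a finite-dimensional subspace $U\subset H_1$ and uses the decomposition
$$\Psi=L+E,\qquad L=\Psi P_U,\qquad E=\Psi(I-P_U),$$
where $P_U$ is the orthogonal projection onto $U$. It stores an orthonormal basis of $U$ and the images of the basis vectors under $\Psi$. Thus $L$ and $L^*$ can be applied without any product.

**Algorithm 3.1.** Choose $x_0\in H_1$, $T_1\ge1$ and $\delta>0$. Put $T_k=2^{k-1}T_1$, $\delta_k=2^{-k}\delta$ and $X_0=(x_0,\Psi x_0,0)$. Set $X=X_0$, $U=\{0\}$, $t=T_1$, and begin stage $k=1$.

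*Step 1 (trial of length $t$).* With $\tau=t/T_k$, define
$$\ell(V)=tSX+tS_L(V-X)+\tau(V-X_0)+(V-X),$$
and compute
$$(Z,Y)=\mathcal T\big(tT_k\mathbf A,\ tT_k\mathbf F+\ell,\ X,\ \tau\delta_k\big),\qquad e=t(S-S_L)(Z-X).$$
If $\|e\|\le\|Z-X\|$, go to Step 3.

*Step 2 (rejection).* Write $Z-X=(h,h',g)$. If $t\|Eh\|\le\|h\|$, replace $h$ by $E^*g$. Put $v=Eh/\|Eh\|$, replace $U$ by $U+\mathbb R\Psi^*v$, halve $t$, and return to Step 1.

*Step 3 (acceptance).* Record $(\tau,Z)$, replace $X$ by
$$X^+=X+\tfrac14(Y+Z-2X-e),$$
and double $t$. If the values $\tau$ recorded in stage $k$ have sum less than $1$, return to Step 1.

*Step 4.* From the pairs recorded in stage $k$, form
$$\bar Z_k=(x_k,y_k,p_k)=\frac{\sum\tau Z}{\sum\tau}.$$
Output $x_k$, put $X_k=X$, increase $k$ by one and return to Step 1.

**Remark 3.1.** The algorithm is well defined. Lemma 2.2 applies in Step 1 because the linear part of $\ell$ is $tS_L+(1+\tau)I$.

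In Step 2 we have $e=t(E^*g,0,-Eh)$, so $t\|Eh\|>\|h\|$ or $t\|E^*g\|>\|g\|$. In the second case the vector $h=E^*g$ satisfies $\|h\|^2\le\|Eh\|\|g\|$. In both cases, therefore, the vector $h$ that is used satisfies
$$t\|Eh\|>\|h\|. \tag{3.1}$$
In particular, a rejection requires $t\|\Psi\|>1$. Hence $t\ge\min\{T_1,1/(2\|\Psi\|)\}$ at all times, and every stage is finite.

The ratio $\tau$ is always an integer power of $2$, and an acceptance with $\tau=1$ ends the stage. By induction $\tau\le1$ in every trial, and $1\le\sum\tau<2$ in Step 4.

We now state the main result.

**Theorem 3.1.** *Let $R=(D^2+\delta)^{1/2}$. Under the assumptions of this section, Algorithm 3.1 has the following properties.*

(i) *The sequence $\{x_k\}$ converges strongly to $x^*\in\Omega$.*

(ii) *For every $k\ge1$, $\ r(x_k)\le(30+4\|\Psi\|)R/T_k$.*

(iii) *The total number of products used to compute $x_1,\dots,x_k$ is at most*
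$$4k+\min_{n\ge1}\{15n+176\,s_nT_k\}.$$

(iv) *If $\psi$ and $\phi$ are $\alpha$-Lipschitz, the total number of passes used to compute $x_1,\dots,x_k$ is at most*
$$60\alpha T_k^2+380(1+\|\Psi\|)T_k.$$
*A pass evaluates one resolvent of each of $\Phi,\varphi$, and evaluates each of $\psi,\phi$ at most twice.*

*Proof.* The operator $\mathcal N_k=T_k^2\mathbf M+T_kS$ is maximal monotone. The point $X^*=(x^*,\Psi x^*,0)$ satisfies $0\in\mathcal N_kX^*$ and $\|X_0-X^*\|=D$.

Consider an accepted trial in stage $k$. Let $(Q,v)\in\operatorname{Graph}\mathcal N_k$ and put $d=Y+Z-2X-e$. We have
$$\ell(Z)=tSZ-e+\tau(Z-X_0)+(Z-X).$$
Skew-adjointness gives $\langle SZ,Z-Q\rangle=\langle SQ,Z-Q\rangle$ and $\langle e,Z-X\rangle=0$. Thus (2.3) becomes
$$\|Y-X\|^2+2\|Z-X\|^2+2\langle d,X-Q\rangle+2\tau\langle v+Z-X_0,Z-Q\rangle\le\tau\delta_k.$$
Since the trial is accepted, $\|d\|\le\|Y-X\|+2\|Z-X\|$, and so
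$$\tfrac14\|d\|^2\le\|Y-X\|^2+\tfrac32\|Z-X\|^2.$$
Also $4\|X^+-Q\|^2-4\|X-Q\|^2=2\langle d,X-Q\rangle+\frac14\|d\|^2$. Combining these relations,
$$4\|X^+-Q\|^2+\tfrac12\|Z-X\|^2+2\tau\langle v+Z-X_0,Z-Q\rangle\le4\|X-Q\|^2+\tau\delta_k. \tag{3.2}$$
Sum (3.2) over the accepted trials of the stage and divide by $\sum\tau\ge1$. By convexity in $Z$,
$$2\langle v+\bar Z_k-X_0,\bar Z_k-Q\rangle\le4\|X_{k-1}-Q\|^2+\delta_k. \tag{3.3}$$

We first bound the iterates. For all $Z,X,Q$,
$$2\langle Z-X_0,Z-X^*\rangle\ge\|Z-X^*\|^2-D^2,\qquad\|Z-Q\|^2+\tfrac12\|Z-X\|^2\ge\tfrac13\|X-Q\|^2. \tag{3.4}$$
Take $(Q,v)=(X^*,0)$ in (3.2). As $\tau\le1$, we obtain
$$4\|X^+-X^*\|^2\le(4-\tau/3)\|X-X^*\|^2+\tau R^2.$$
Induction gives the first of the following bounds, and (3.3) with (3.4) then gives the second:
$$\|X_k-X^*\|^2\le3R^2,\qquad\|\bar Z_k-X^*\|^2\le13R^2. \tag{3.5}$$

(i) Let $W_k=\mathrm{Res}_1^{\mathcal N_k}(X_0)=(\xi_k,\eta_k,\pi_k)$. Monotonicity gives $\langle X_0-W_k,W_k-X^*\rangle\ge0$, that is,
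$$\|W_k-X_0\|^2+\|W_k-X^*\|^2\le D^2. \tag{3.6}$$
Write $X_0-W_k=T_k^2m_k+T_kSW_k$ with $m_k\in\mathbf MW_k$. Since $\{W_k\}$ is bounded, $m_k\to0$. The third component of the same equation gives $\eta_k-\Psi\xi_k=-\pi_k/T_k\to0$.

Every weak cluster point of $\{W_k\}$ therefore has the form $(u,\Psi u,\pi)$ with $u\in\Omega$, and lies at distance at least $D$ from $X_0$. Hence $\liminf\|W_k-X_0\|\ge D$, and (3.6) shows that $W_k\to X^*$.

Now take $(Q,v)=(W_k,X_0-W_k)$. The inner product in (3.2) equals $\|Z-W_k\|^2$, so (3.4) gives
$$\|X^+-W_k\|^2\le(1-\tau/12)\|X-W_k\|^2+\tau\delta_k/4.$$
Over a whole stage this yields
$$\|X_k-W_k\|^2\le\exp(-1/12)\,\|X_{k-1}-W_k\|^2+\delta_k/2.$$
Taking upper limits and using (3.5), we find that $X_k\to X^*$. The same choice of $(Q,v)$ in (3.3) gives
$$2\|\bar Z_k-W_k\|^2\le4\|X_{k-1}-W_k\|^2+\delta_k\to0.$$
Thus $\bar Z_k\to X^*$, and in particular $x_k\to x^*$.

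(ii) Note that
$$2\langle\bar Z_k-X_0,\bar Z_k-Q\rangle\ge-\tfrac12\|X_0-Q\|^2\ge-D^2-\|Q-X^*\|^2.$$
By (3.3) and (3.5),
$$2\langle v,\bar Z_k-Q\rangle\le25R^2+9\|Q-X^*\|^2\qquad\forall(Q,v)\in\operatorname{Graph}\mathcal N_k. \tag{3.7}$$
First choose $Q=(x^*,\Psi x^*,\pi)$ with $\|\pi\|\le R$, and $v=T_kSQ$. Then $\langle v,\bar Z_k-Q\rangle=T_k\langle\pi,\Psi x_k-y_k\rangle$. Maximizing over $\pi$ gives
$$\|\Psi x_k-y_k\|\le17R/T_k. \tag{3.8}$$
Next put $a=x_k-J_1x_k$, $b=y_k-J_2y_k$ and $\rho=(\|a\|^2+\|b\|^2)^{1/2}$. Choose
$$Q=(J_1x_k,J_2y_k,p_k),\qquad v=T_k^2(a,b,0)+T_kSQ.$$
Nonexpansiveness and (3.5) give $\|Q-X^*\|^2\le13R^2$ and $\|p_k\|\le4R$. So (3.7) implies
$$T_k^2\rho^2\le71R^2-T_k\langle p_k,\Psi a-b\rangle\le71R^2+4(1+\|\Psi\|)R\,T_k\rho.$$
Therefore $T_k\rho\le(13+4\|\Psi\|)R$. Since $I-J_2$ is nonexpansive, $r(x_k)\le\rho+\|\Psi x_k-y_k\|$. Together with (3.8), this proves (ii).

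(iii) Let $n_+$ and $n_-$ be the numbers of accepted and rejected trials in stages $1,\dots,k$. At the end of stage $k$ we have $t=2^{n_+-n_-}T_1\le T_{k+1}$. Hence
$$n_+\le n_-+k. \tag{3.9}$$
The accepted lengths add up to less than $2\sum_{i\le k}T_i=4T_k-2T_1$. The variable $t$ starts at $T_1$ and stays positive. It increases by $t$ at an acceptance and decreases by $t/2$ at a rejection. Consequently,
$$\sum_{\rm accepted}t<4T_k,\qquad\sum_{\rm rejected}t<8T_k. \tag{3.10}$$

The unit vectors $v$ produced in Step 2 are mutually orthogonal. Indeed, if $v'$ was produced earlier, then $\Psi^*v'\in U$, so
$$\langle Eh,v'\rangle=\langle(I-P_U)h,\Psi^*v'\rangle=0.$$
Moreover, $v=\Psi\tilde h$ with $\tilde h=(I-P_U)h/\|Eh\|$, and $\|\tilde h\|<t$ by (3.1).

Fix $n\ge1$. By Lemma 2.1, at most $\frac43(n-1)$ rejected trials have $s_nt\le\frac12$. By (3.10), at most $16s_nT_k$ rejected trials have $s_nt>\frac12$. Thus
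$$n_-\le\tfrac43(n-1)+16s_nT_k. \tag{3.11}$$

Initialization uses one product. Each trial uses four, for $SX$ and $S(Z-X)$. A rejection uses at most three more: one for $Eh$ if $h$ was replaced, one for $\Psi^*v$, and one for the image of the new basis vector. By (3.9), the total is at most
$$1+4n_++7n_-\le1+4k+11n_-.$$
Now (3.11) gives (iii).

(iv) We have $\|S_L\|\le1+\|\Psi\|$. In a trial of length $t$ during the first $k$ stages, the single-valued operator passed to $\mathcal T$ therefore has Lipschitz constant at most
$$\Lambda=t(\alpha T_k+1+\|\Psi\|)+2.$$
By (3.9), by (3.11) with $n=1$, and since $k\le T_k$, there are at most $(32\|\Psi\|+1)T_k$ trials. Their lengths add up to less than $12T_k$. Summing the bound $5\Lambda$ of Lemma 2.2 proves (iv). ∎

**Corollary 3.1.** *Fix the problem and the parameters $x_0,T_1,\delta$. As $\varepsilon\downarrow0$, the number of products after which all outputs of Algorithm 3.1 satisfy $r(x_k)\le\varepsilon$ is*

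(a) *$O(1/\varepsilon)$ for every bounded $\Psi$, and $o(1/\varepsilon)$ if $\Psi$ is compact;*

(b) *$O(\varepsilon^{-1/(1+a)})$ if $s_n=O(n^{-a})$ with $a>0$;*

(c) *$O(\log(1/\varepsilon))$ if $s_n=O(q^n)$ with $0<q<1$.*

*Proof.* The first $k$ for which the bound in Theorem 3.1(ii) is at most $\varepsilon$ satisfies $T_k=O(1/\varepsilon)$ and $k=O(\log(1/\varepsilon))$. Apply Theorem 3.1(iii). For (a), take $n=1$, or take $n$ fixed and arbitrarily large in the compact case. For (b), take $n=\lceil\varepsilon^{-1/(1+a)}\rceil$. For (c), take $n=\lceil\log\varepsilon/\log q\rceil$. ∎

For instance, if $\Psi$ is the integration operator on $L^2(0,1)$, then $s_n=O(1/n)$, and $O(\varepsilon^{-1/2})$ products suffice.

We next show that the counts are optimal. Fix $1=\mu_1\ge\mu_2\ge\dots\ge0$, $\alpha\ge1$ and $D_0>0$. Let $\mathcal P$ be the class of problems satisfying the assumptions of this section with
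$$H_1=H_2=\ell^2,\qquad x_0=0,\qquad D\le D_0,\qquad s_n(\Psi)\le\mu_n\ \ (n\ge1),$$
and with $\alpha$-Lipschitz $\psi,\phi$.

A *deterministic method* knows the class. It learns about the problem only through products, resolvent evaluations of $\Phi,\varphi$ with arbitrary parameters, and forward evaluations of $\psi,\phi$. The arguments may be chosen adaptively and without restriction.

**Theorem 3.2.** *Let $0<\varepsilon<D_0/10$ and $\nu=\min_{n\ge1}\{n+\mu_nD_0/\varepsilon\}$.*

(i) *With $\delta=D_0^2$ and $T_1=50D_0/\varepsilon$, Algorithm 3.1 gives $r(x_1)\le\varepsilon$ on every problem in $\mathcal P$. It uses $O(\nu)$ products and $O(\alpha D_0^2/\varepsilon^2)$ resolvent and forward evaluations, with absolute constants.*

(ii) *Suppose that a deterministic method stops on every problem in $\mathcal P$ and returns $x$ with $r(x)\le\varepsilon$. Its worst-case number of products is at least $\nu/4-1$. Its worst-case numbers of resolvent evaluations and of forward evaluations are each at least $\alpha D_0^2/(100\varepsilon^2)$. Each bound holds however many operations of the other two kinds are used.*

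*Proof.* Part (i) is Theorem 3.1 with $k=1$, since $\|\Psi\|\le1$ and $R\le\sqrt2D_0$.

For (ii), suppose that the method never uses the operation under consideration more than $N$ times. We choose certain orthonormal vectors while it runs. The other two kinds of operation will not depend on these choices. Every partial choice can be completed to a problem in $\mathcal P$ with the same answers, so the method stops after at most $N$ such calls.

*Products.* We use the classical resisting oracle argument for linear equations, cf. [13]. Put $n=N+1$. If $\mu_n=0$, then $\nu\le n$ and there is nothing to prove. Otherwise let $\theta=D_0/\sqrt{2n}$. For orthonormal systems $e_1,\dots,e_n$ and $f_1,\dots,f_n$, with $f_1$ fixed in advance and $f_{n+1}=0$, define
$$\Psi x=\frac{\mu_n}2\sum_{i=1}^n\langle x,e_i\rangle(f_i-f_{i+1}),\qquad b=\frac{\mu_n\theta}2f_1.$$
Take $\Phi=\psi=0$ and $\phi=0$, and let $\varphi$ be the normal cone of $\{b\}$. Then $\operatorname{rank}\Psi=n$, $\|\Psi\|\le\mu_n$, and $\theta\sum e_i$ is a solution. So the problem belongs to $\mathcal P$, and $r(x)=\|\Psi x-b\|$.

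At the $l$-th product, choose $e_l$ and $f_{l+1}$ orthogonal to the earlier vectors of their systems and to the arguments of the first $l$ products. The answer then depends only on $e_1,\dots,e_l$ and $f_1,\dots,f_l$. When the method returns $x$, choose the remaining vectors orthogonal to all arguments and to $x$.

Since $\langle x,e_n\rangle=0$, we have $\langle b-\Psi x,\sum_{i\le n}f_i\rangle=\mu_n\theta/2$. Thus
$$\varepsilon\ge r(x)\ge\frac{\mu_n\theta}{2\sqrt n}\ge\frac{\mu_nD_0}{3n}.$$
This gives $\nu\le4n$, as required.

*Forward and resolvent evaluations.* We may assume $N\ge1$. Put
$$n=2N,\qquad\theta=D_0/\sqrt n,\qquad\beta=\alpha^{-1/2},\qquad c=\alpha\theta/4.$$
For $w\in\mathbb R^n$ write $\Sigma(w)=\sum w_i$ and $(Bw)_i=\sum_{j<i}w_j+\frac34w_i$. Then
$$\langle Bw,w\rangle=\tfrac14\|w\|^2+\tfrac12\Sigma(w)^2.$$
Let $\Delta=\{w\ge0:\Sigma(w)\le1\}$. For $\xi\in\mathbb R^n$, let $w(\xi)\in\Delta$ be the unique solution of the strongly monotone variational inequality
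$$\langle\xi-\mathbf 1+Bw,w'-w\rangle\ge0\qquad\forall w'\in\Delta. \tag{3.12}$$
On $K=\ell^2\times\mathbb R$, for orthonormal $e_1,\dots,e_n\in\ell^2$, define
$$\Theta(y,s)=(\langle y,e_i\rangle+\beta s)_{i\le n},\qquad M(u)=-c\,\Theta^*w(\Theta u/\theta).$$
Here $\Theta^*w=(\sum w_ie_i,\beta\Sigma(w))$, so $\|\Theta^*w\|^2\le4\langle Bw,w\rangle$. Let $w,w'$ correspond to $u,u'$. Adding their inequalities (3.12) gives
$$\langle Mu-Mu',u-u'\rangle\ge c\theta\langle B(w-w'),w-w'\rangle\ge\alpha^{-1}\|Mu-Mu'\|^2.$$
Hence $M$ is monotone and $\alpha$-Lipschitz. Since $w(\mathbf 1)=0$, it vanishes at $u^*=(\theta\sum e_i,0)$, and $\|u^*\|=D_0$.

We claim the following. If $u=(y,s)$ with $y\perp e_l,\dots,e_n$, then $Mu$ and $\mathrm{Res}_\gamma^Mu$, for $0<\gamma\le1/\alpha$, do not depend on $e_{l+1},\dots,e_n$.

To see this, allow $\gamma=0$ with $\mathrm{Res}_0^M=I$, and put $w=w(\Theta\,\mathrm{Res}^M_\gamma u/\theta)$. Then $\mathrm{Res}_\gamma^Mu=u+\gamma c\Theta^*w$. Thus $w$ is the unique solution of the variational inequality on $\Delta$ for the strongly monotone map
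$$\Xi(w)=\Theta u/\theta-\mathbf 1+Bw+\tfrac{\gamma\alpha}4\big(w+\beta^2\Sigma(w)\mathbf 1\big),$$
which does not depend on $e_l,\dots,e_n$. Suppose that $w_i>0$ for some $i>l$. With $\kappa=(3+\gamma\alpha)/4\le1$,
$$\Xi(w)_i-\Xi(w)_l=\sum_{l\le j<i}w_j+\kappa(w_i-w_l)\ge\kappa w_i>0.$$
Moving mass from coordinate $i$ to coordinate $l$ then violates the variational inequality. So $w_i=0$ for $i>l$, and the claim follows.

Identify $H_1$ with $K\times K$. Put $\Psi((y,s),u')=sf_1$ for a fixed unit vector $f_1$. Let $\phi=0$ and let $\varphi$ be the normal cone of $\{0\}$. For the bound on forward evaluations take
$$\Phi=0,\qquad\psi(u,u')=(Mu,0).$$
For the bound on resolvent evaluations take
$$\Phi(u,u')=(Mu-\alpha u',\ \alpha u),\qquad\psi(u,u')=(\alpha u',-\alpha u).$$
In both cases $(\Phi+\psi)(u,u')=(Mu,0)$ and $(u^*,0)\in\Omega$, so the problem belongs to $\mathcal P$. In the second case, $(u,u')=\mathrm{Res}^\Phi_\gamma(z,z')$ is given by
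$$u=\mathrm{Res}^M_{\gamma'}\Big(\frac{z+\gamma\alpha z'}{1+\gamma^2\alpha^2}\Big),\qquad u'=z'-\gamma\alpha u,\qquad\gamma'=\frac\gamma{1+\gamma^2\alpha^2}\le\frac1{2\alpha}.$$

Thus each counted call amounts to at most one evaluation covered by the claim. At the $l$-th call, choose $e_l$ orthogonal to $e_1,\dots,e_{l-1}$ and to the $\ell^2$-components of the arguments of all these evaluations so far. When the method returns $x=((y,s),u')$, choose the remaining vectors orthogonal also to $y$. By the claim, all the answers are consistent with the resulting problem.

Put $\rho=r(x)$ and $\hat u=\mathrm{Res}_1^M(y,s)=(y,s)+c\Theta^*w$, where $w=w(\Theta\hat u/\theta)$. Then $|s|\le\rho$ and $c\|\Theta^*w\|\le\rho$. It follows that $\Sigma(w)\le4\beta\rho/\theta$, and that $cw_i\le\rho/\sqrt N$ for some $i>N$. For this index,
$$(\Theta\hat u)_i=\beta s+cw_i+c\beta^2\Sigma(w)\le(2\beta+N^{-1/2})\rho.$$
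Either $\Sigma(w)=1$, or we can increase $w_i$ within $\Delta$. In the latter case (3.12) gives $1\le(\Theta\hat u)_i/\theta+\Sigma(w)$. In both cases $\theta\le(6\beta+N^{-1/2})\rho$. Therefore
$$\varepsilon\ge\rho\ge\frac{D_0}{\sqrt2\,(6\sqrt{N/\alpha}+1)}\ge\frac{D_0}{10}\min\{1,\sqrt{\alpha/N}\}.$$
Since $\varepsilon<D_0/10$, we conclude that $N\ge\alpha D_0^2/(100\varepsilon^2)$. ∎

## 4. Conclusions

For consistent problems (1.2), Algorithm 3.1 replaces the weak convergence in [16, Theorem 3.1] by strong convergence, weakens Lipschitz continuity to hemicontinuity, and removes the step size restriction involving $\|\Psi\|$. Its number of products adapts to the approximation numbers of $\Psi$, as that of conjugate gradients does for linear equations. On the Lipschitz classes of Theorem 3.2, with prescribed accuracy and distance bound, no deterministic method improves any of its three counts by more than an absolute factor.

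These bounds count operator evaluations, not arithmetic. The algorithm stores two vectors for each rejected trial and applies the stored finite-rank operator in every pass. For merely hemicontinuous $\psi$ and $\phi$, the number of passes in each stage is finite, but we give no bound for it.
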